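# Exact Exponents for the Bias of Convex Losses in Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-sensitive support vector machine trained on positive and unlabeled data may label every sample as positive, even when the classes are separable. We determine how large a kernel model must be to prevent this, in the limit of infinite data and with a bounded kernel fixed in advance. Suppose that the data lie in the unit ball, the positive class lies in a halfspace containing the origin, and the negative class has probability $\rho$ and lies at distance at least $\gamma$ from that halfspace. Let $\omega=\arctan\sqrt\gamma/\arctan 1$. For fixed $\gamma$, small $\rho$, and dimension $d\ge C\log^3(1/\rho)$, we show that in the worst case every kernel needs a solution of norm $\Omega(\rho^{-(1-\omega)/\omega})$ and rank $\Omega(\rho^{-2/\omega})$ to detect any negative sample. We then attain the first bound up to logarithmic factors, and the second up to these and a factor $d$. For the logistic, exponential, and squared hinge losses, both exponents are exactly halved. The number $\omega$ is a harmonic measure of the slit disc.

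## 1 Introduction

In *PU classification*, a classifier is trained from positive and unlabeled samples. Du Plessis, Niu, and Sugiyama [1] reduced this task to cost-sensitive classification and showed that the hinge loss then carries a *superfluous penalty*. In their experiments with linear models, a large class prior $\pi$ often drove the solution to $\boldsymbol w=\boldsymbol 0$, $b=1$, with misclassification rate $1-\pi$. We refer to such an all-positive solution as a *collapse*. It occurs in the regime of outlier detection, where negative samples are rare.

The penalty is harmless when the loss is minimized over all functions. One may therefore hope to remove the bias by using a good kernel. In this paper, we determine how far this remedy goes. The answer depends on the gap $\gamma\in(0,1)$ between the classes through

$$\omega=\omega(\gamma):=\frac{\arctan\sqrt\gamma}{\arctan 1}\in(0,1). \tag{1}$$

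We study the regularized population objective, for problems whose positive halfspace contains the origin. Our contributions are as follows.

- Let $\rho=1-\pi$ be small and $d\ge C\log^3(1/\rho)$. For **every** bounded kernel, the hinge loss collapses on some separable problem unless the norm of the solution is $\Omega(\rho^{-(1-\omega)/\omega})$ and the rank of the kernel is $\Omega(\rho^{-2/\omega})$. The same holds for the usual smooth losses with half these exponents (Section 3).

- The exponents are exact for **every** $\gamma\in(0,1)$. One explicit kernel attains the norm bound up to logarithmic factors. A projection of it attains the rank bound with an additional factor $d$. At a fixed class prior, we also obtain the exact exponent of the excess surrogate risk (Section 4).

- With $m$ positive and $m$ unlabeled samples, the hinge loss attains error $m^{-\omega/2}$ up to logarithmic factors. In high dimension, no guarantee of the form "population error plus norm$/\sqrt m$" has a better exponent uniformly over class priors (Section 5).

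**Relation to earlier work:** Degenerate support vector machines were studied in [2]. Long and Servedio [3] showed that label noise defeats convex losses for a particular linear model, and Mansour, Nock, and Williamson [4] traced this failure to the choice of model.

The closest work is by Daniely, Linial, and Shalev-Shwartz [5]. They proved lower bounds for all kernels and finite-dimensional models in agnostic learning of halfspaces, using non-separable distributions. Their exponential bounds have the form $\exp(\gamma^{-a})$ for a small $a>0$, whereas the kernel method of [6] has complexity $\exp(O(\gamma^{-1}\log\gamma^{-1}))$. Our problems are separable, and our bounds match including the constant in the exponent.

We borrow several ideas. Averaging over a hidden direction comes from [5], and we use the form with biased product distributions found in [7]. Approximation by power series in a kernel space comes from [6], and one-sided approximation was used for learning in [8]. The passage from norm to rank by random projection is as in [9]. Analytic continuation gave sharp exponents for population recovery in [10].

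## 2 PU classification with convex losses

In this section, we specify the problems, the losses, and the models.

**Separable problems:** A *problem* consists of a class prior $\pi\in(0,1)$ and class-conditional distributions $P_1,P_{-1}$ on the unit ball of $\mathbb R^d$. Unlabeled data follow $P_X=\pi P_1+(1-\pi)P_{-1}$. The problem has *gap* $\gamma$ if there are a unit vector $v$ and $\theta\ge0$ such that

$$v\cdot x\ge-\theta\ \text{ on the support of }P_1,\qquad v\cdot x\le-\theta-\gamma\ \text{ on the support of }P_{-1}. \tag{2}$$

The condition $\theta\ge0$ is automatic if the positive class has mean zero. Appendix A.5 describes the small effect of dropping it. The misclassification rate of a function $g$ is

$$R(g)=\pi P_1(g\le0)+(1-\pi)P_{-1}(g>0).$$

**Loss functions:** For convex $\psi,\varphi:\mathbb R\to\mathbb R$, consider

$$J(g)=\pi\,\mathbb E_1[\psi(g)]+\mathbb E_X[\varphi(g)].$$

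Up to a constant, the objective of [1] with loss $\ell$ is the case $\psi(z)=2\ell(z)$, $\varphi(z)=\ell(-z)$. We say that the loss has *order* $q\ge1$ if the following hold for some $c,C>0$.

1. The function $\varphi$ is nonnegative and nondecreasing, $\varphi(0)>0$, and $\varphi(z)\le Ce^z$ for $z\le0$.
2. The function $\psi+\varphi$ has a minimizer $z^*>0$, and $a:=\psi+\varphi-\min(\psi+\varphi)$ satisfies $c|u|^q\le a(z^*+u)\le C|u|^q$ for $|u|\le1$.

The hinge loss $\ell(z)=\frac12\max(1-z,0)$ has $q=1$ and $z^*=1$. The logistic, exponential, and squared hinge losses have $q=2$.

Up to a constant, $J$ equals the *excess surrogate risk*

$$\mathcal E(g)=\pi\,\mathbb E_1[a(g)]+(1-\pi)\,\mathbb E_{-1}[\varphi(g)].$$

Convexity and monotonicity give

$$a(z^*+u)\ge c\min(|u|,1)^q,\qquad \mathcal E(g)\ge\min\{a(0),\varphi(0)\}\,R(g). \tag{3}$$

The superfluous penalty is visible in the first inequality: $g$ is asked to be nearly *constant* on the positive class.

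The ramp loss [1] makes no such demand. Neither does the convex double hinge method [11], which uses $\varphi(z)=\max\{0,z,(1+z)/2\}$ and $\psi(z)=-z$. For both, a linear function of norm $2/\gamma$ is optimal at every prior. However, if the double hinge method is run with an underestimated prior $(1-\delta)\pi$, for a fixed $0<\delta<1/2$, then $\psi(z)=-(1-\delta)z$. This loss has order 1, so our results apply to it.

**Kernel models:** A *kernel* $K$ is positive semidefinite and normalized by $K(x,x)\le1$. Its *rank* is the dimension of its reproducing kernel Hilbert space $\mathcal H_K$, that is, the number of features. We assume no continuity or symmetry under rotations. The kernel may depend on $d$, $\gamma$, $\pi$, and the loss, but not on $P_1$ or $P_{-1}$.

For $\lambda>0$, a *solution* is a function $g=h+b$ that minimizes

$$J(h+b)+\lambda\|h\|^2,\qquad h\in\mathcal H_K,\ b\in\mathbb R. \tag{4}$$

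By strict convexity, all solutions have the same $h$. A solution *collapses* if it is positive on the supports of both classes.

From now on, $\gamma$ and a loss of order $q$ are fixed, and

$$\kappa:=\frac{1-\omega}{q\,\omega}.$$

The constants $c,C>0$ may change from line to line. They, and the thresholds implicit in "small" and "large", depend only on $\gamma$ and the loss unless stated otherwise.

## 3 Necessity of large models

In this section, we give lower bounds that hold for every kernel. All proofs are in Appendix A.

**Theorem 1.** *Let $\rho$ be small and $d\ge C\log^3(1/\rho)$. For every kernel $K$ and every $\lambda>0$, there is a finitely supported problem with gap $\gamma$ and prior $1-\rho$ for which the following holds. Either every solution collapses, or all three inequalities below are satisfied:*

$$\|h\|\ge c\,\rho^{-\kappa},\qquad \lambda\le C\rho^{1+2\kappa},\qquad \operatorname{rank}K\ge c\,\rho^{-2/(q\omega)}.$$

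The key idea is that averages of $g$ along a hidden direction form an analytic function on the unit disc, whatever the kernel is. The positive class occupies the segment $[0,1]$, and the negative class occupies the point $-\gamma$. The superfluous penalty forces $|g-z^*|\lesssim\rho^{1/q}$ on the segment, while the norm controls the function on the circle. Hence

$$|g-z^*|\ \lesssim\ \big(\rho^{1/q}\big)^{1-\omega}\,\|h\|^{\omega}\qquad\text{at }-\gamma,$$

where $\omega$ is the probability that planar Brownian motion started at $-\gamma$ reaches the circle before the segment. A least favorable pair of distributions turns this statement about averages into misclassification of every negative sample.

**Hinge loss:** The problem in Theorem 1 may depend on $\lambda$. For the hinge loss, one problem defeats the whole range of $\lambda$, so model selection within that range does not help.

**Theorem 2.** *Consider the hinge loss, with $\rho$ and $d$ as in Theorem 1, and let $K$ be any kernel.*

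*(a) There is a problem with gap $\gamma$ and prior $1-\rho$ on which every solution collapses, simultaneously for all $\lambda\ge C\rho^{2/\omega-1}$.*

*(b) If $\operatorname{rank}K\le c\rho^{-2/\omega}$, there is such a problem on which, for every $\lambda>0$, the only solution is $h=0$, $b=1$.*

The solution in (b) is precisely the one observed in the experiments of [1].

## 4 Attainability of the exponents

In this section, we show that the exponents above cannot be increased. Define

$$K^\circ(x,x')=\sum_{j=0}^\infty\frac{(x\cdot x')^j}{(j+1)(j+2)}.$$

This kernel does not depend on $\gamma$, $\pi$, or the loss.

**Theorem 3.** *Let $\varepsilon$ be small and $B_\varepsilon=\varepsilon^{-\kappa}\log^C(1/\varepsilon)$. For every problem with gap $\gamma$, in any dimension and with any prior, there is $h\in\mathcal H_{K^\circ}$ with $\|h\|\le B_\varepsilon$ and $\mathcal E(h+z^*)\le C\varepsilon$. For $\lambda=\varepsilon/B_\varepsilon^2$, every solution satisfies*

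$$R(g)\le C\varepsilon,\qquad \|h\|\le CB_\varepsilon .$$

*The same statements hold for a kernel of rank at most $d\,\varepsilon^{-2/(q\omega)}\log^C(1/\varepsilon)$ that depends only on $d,\gamma,\varepsilon,q$.*

Take $\varepsilon$ to be a small multiple of $\rho$. The error is then at most $\rho/2$, so at least half of the negative class is detected. All three bounds of Theorem 1 are met up to logarithmic factors, with an additional factor $d$ in the rank. In particular, the rank exponent is exact whenever $C\log^3(1/\rho)\le d\le\rho^{-o(1)}$.

**Illustration:** Table 1 evaluates the critical sizes. As $\gamma\to0$, we have $1/\omega\sim(\arctan1)/\sqrt\gamma$, so they grow exponentially in $1/\sqrt\gamma$.

Table 1: Model size needed to avoid collapse. Decimal exponents are rounded.

| $\gamma$ | $\omega$ | Hinge: norm | Hinge: rank | Logistic: norm | Logistic: rank |
|---|---|---|---|---|---|
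| $1/3$ | $2/3$ | $\rho^{-1/2}$ | $\rho^{-3}$ | $\rho^{-1/4}$ | $\rho^{-3/2}$ |
| $0.1$ | $0.390$ | $\rho^{-1.56}$ | $\rho^{-5.13}$ | $\rho^{-0.78}$ | $\rho^{-2.56}$ |
| $0.01$ | $0.127$ | $\rho^{-6.88}$ | $\rho^{-15.76}$ | $\rho^{-3.44}$ | $\rho^{-7.88}$ |

**Fixed class prior:** The same exponents appear when the negative class is not rare.

**Theorem 4.** *Fix $\pi\in(0,1)$, and allow the constants to depend on it.*

*(a) Let $B$ be large and $d\ge C\log^3B$. For every kernel, there is a problem with gap $\gamma$ and prior $\pi$ on which $\mathcal E(h+b)\ge cB^{-1/\kappa}$ whenever $\|h\|\le B$.*

*(b) Let $\lambda$ be small and $d\ge C\log^3(1/\lambda)$. Let $K=(K^\circ+K')/2$, where $K'$ is any kernel. There is a problem with gap $\gamma$ and prior $\pi$ on which every solution has $R(g)\ge c\lambda^{1/(1+2\kappa)}$.*

Both parts match Theorem 3 up to logarithmic factors. Part (a) covers all kernels but concerns the surrogate risk. Part (b) concerns the misclassification rate, and shows that adding another kernel to $K^\circ$ cannot improve its exponent.

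## 5 Generalization error bound for the hinge loss

In this section, we pass to $n$ positive and $n'$ unlabeled samples. The complexity term in Theorem 2 of [1] has order $B(1/\sqrt n+1/\sqrt{n'})$, where $B$ bounds the norms of the solutions. The results above determine how $B$ must grow for the bias to vanish.

**Corollary 5.** *Let $m=\min(n,n')$ be large and $\varepsilon=m^{-\omega/2}$. Let $\widehat g$ minimize the empirical hinge version of $J$ over $b\in\mathbb R$ and $h\in\mathcal H_{K^\circ}$ with $\|h\|\le B_\varepsilon$. For every problem with gap $\gamma$,*

$$\mathbb E[R(\widehat g)]\le m^{-\omega/2}\log^Cm .$$

Conversely, let $d\ge C\log^3m$ and apply Theorem 1 with $\rho=m^{-\omega/2}$. For every kernel and every $\lambda>0$, it gives a problem whose population solution satisfies

$$R(g)+\|h\|/\sqrt m\ \ge\ c\,m^{-\omega/2}.$$

Thus $\omega/2$ is the best exponent that a guarantee of this form can have uniformly over priors. This is not a lower bound on the error of the empirical solution itself.

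## 6 Conclusion

We determined the norm and the number of features with which a kernel model overcomes the superfluous penalty. For rare negative samples and any fixed gap, both exponents are given by the harmonic measure (1). The hinge loss needs exactly twice the exponents of the usual smooth losses.

Two questions remain open. One is whether Theorem 4(b) holds for all kernels. The other is the exact rate of the empirical solution when the regularization is too weak for it to track the population solution.

# A Proofs of Theorems

## A.1 Harmonic measure of the slit disc

Let $\Theta(s)=\arctan(s)/\arctan(1)$ for complex $|s|<1$. This function is analytic and odd, is imaginary on the imaginary axis, and satisfies $|\operatorname{Re}\Theta|<1$. Its real part tends to 1 on the open right half of the unit circle.

Let $G$ be the open unit disc with $[0,1)$ removed. With the principal square root, $\operatorname{Re}\Theta(\sqrt{-z})$ is bounded and harmonic on $G$. Apart from the point $1$, its boundary values are 0 on the slit and 1 on the circle. So, for $0<s<1$, the harmonic measure of $G$ at $-s$ gives the circle mass $\Theta(\sqrt s)=\omega(s)$. Write this measure as

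$$(1-\omega(s))\,\mu_0+\omega(s)\,\mu_1,$$

where $\mu_0$ and $\mu_1$ are probability measures on $[0,1]$ and on the circle.

For a nonzero polynomial $F$, the function $\log|F|$ is subharmonic. Its value at $-s$ is therefore at most its integral against harmonic measure [12, Section 4.3]. Jensen's inequality then gives

$$|F(-s)|\le\Big(\int|F|\,d\mu_0\Big)^{1-\omega(s)}\Big(\int|F|\,d\mu_1\Big)^{\omega(s)}. \tag{5}$$

## A.2 An extrapolation inequality for arbitrary kernels

**Lemma 6.** *Let $M$ be large, $\tau=1/\log M$, and $d\ge2\log(32M)\log^2M$. For every kernel $K$, there are a unit vector $v$ and nonempty finite sets*

$$X_+\subset\{v\cdot x\ge-\tau\},\qquad X_-\subset\{v\cdot x\le-\tau-\gamma\}$$

*in the unit ball with the following properties. Let $u=h+b$ with $h\in\mathcal H_K$ and $b\in\mathbb R$, and put $e=\max_{X_+}|u|$.*

*(i) With $S=\|h\|+e$, we have $\max_{X_-}u\ge-C(e+S/M)^{1-\omega}S^\omega$.*

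*(ii) If $\operatorname{rank}K\le D$, where $1\le D\le M$, then $\max_{X_-}u\ge-CD^{\omega/2}e$.*

*Proof.* **Averages along a hidden direction.** Identify $y\in\{\pm1\}^d$ with the unit vector $x=y/\sqrt d$. For $w\in\{\pm1\}^d$, put $v=w/\sqrt d$, and let $X_+$ and $X_-$ consist of all cube points in the two stated halfspaces. They contain $v$ and $-v$, respectively.

For $t\in[-1,1]$, let $\mathbb E^t$ denote expectation over $y=(w_i\xi_i)_i$, where the $\xi_i$ are independent signs with mean $t$. Then $v\cdot x=\frac1d\sum_i\xi_i$, and $\mathbb E^0$ is the uniform average over the cube.

Put $s=\gamma+2\tau<1$ and $p=\exp(-d\tau^2/2)\le1/(32M)$. By Hoeffding's inequality, the event $x\notin X_+$ has probability at most $p$ when $t\in[0,1]$. The event $x\notin X_-$ has probability at most $p$ when $t=-s$.

For a scalar or Hilbert-valued function $f(y)=\sum_{I\subset[d]}\widehat f(I)\prod_{i\in I}y_i$, define the polynomial

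$$f_w(z)=\sum_{I\subset[d]}\widehat f(I)\,z^{|I|}\prod_{i\in I}w_i .$$

For real $t\in[-1,1]$, we have $f_w(t)=\mathbb E^t[f]$.

**Choice of the direction.** Let $\Phi$ be a Hilbert-valued map with $\mathbb E^0\|\Phi\|^2\le1$, and draw $w$ uniformly. Parseval's identity gives $\mathbb E_w\|\Phi_w(z)\|^2\le1$ for $|z|=1$, in the complexified norm. Moreover, $y$ is then uniform and independent of $\xi$, while membership in $X_\pm$ depends only on $\xi$. Let $\mu_0,\mu_1$ be the measures in (5). By Markov's inequality, each of the following fails with probability at most $1/8$:

$$\int\|\Phi_w\|\,d\mu_1\le8,\qquad \int\mathbb E^t\big[\|\Phi\|1_{x\notin X_+}\big]\,d\mu_0(t)\le8p,\qquad \mathbb E^{-s}\big[\|\Phi\|1_{x\notin X_-}\big]\le8p, \tag{6}$$

$$\mathbb E^0\big[\|\Phi\|^2\,1_{x\notin X_+}\big]\le8p. \tag{7}$$

We use two maps. The first is $\Phi(x)=(K(x,\cdot),1)/\sqrt2$. For the second, take a basis $f_1,\dots,f_{D'}$ of the space of restrictions of the functions $h+b$ to the cube, orthonormal under $\mathbb E^0$, and put $\Phi=(f_1,\dots,f_{D'})/\sqrt{D'}$. Fix $w$ such that (6) holds for both maps and (7) holds for the second. These are seven conditions, so such a $w$ exists.

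**Extrapolation.** Write $u=\langle W,\Phi\rangle$ for either map, and let $T>0$ be any upper bound on $\|W\|$. (If $W=0$, there is nothing to prove.) By (6),

$$\int|u_w|\,d\mu_0\le e+T/M,\qquad \int|u_w|\,d\mu_1\le8T .$$

We apply (5). Since $T/(e+T/M)\le M$ and $0\le\omega(s)-\omega\le C/\log M$, replacing $\omega(s)$ by $\omega$ costs only a constant factor. Hence

$$|\mathbb E^{-s}[u]|\le C(e+T/M)^{1-\omega}T^\omega .$$

By (6), points outside $X_-$ contribute at most $T/M\le(T/M)^{1-\omega}T^\omega$ in absolute value to this expectation. The set $X_-$ has probability at least $1/2$. Therefore

$$\max_{X_-}u\ge-C(e+T/M)^{1-\omega}T^\omega. \tag{8}$$

For the first map, $W=\sqrt2(h,b)$ and $|b|\le\|h\|+e$. We may thus take $T=3S$, which proves (i).

For the second map, $\|W\|^2=D'\,\mathbb E^0[u^2]$ and $D'\le2D\le2M$. By (7),

$$\mathbb E^0[u^2]\le e^2+8pD'\,\mathbb E^0[u^2]\le e^2+\tfrac12\mathbb E^0[u^2].$$

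We may thus take $T=2\sqrt D\,e$. Then $T/M\le2e$, and (8) proves (ii). ∎

## A.3 Proof of Theorem 1

Put $\pi=1-\rho$, and take $X_\pm$ from Lemma 6 with $M=\rho^{-2/\omega}$.

**A least favorable problem.** Define

$$\mathcal M(h+b)=\pi\max_{X_+}a(h+b)+\rho\max_{X_-}\varphi(h+b)+\lambda\|h\|^2 .$$

Orthogonal projection lets us restrict $h$ to the span of $K(x,\cdot)$, $x\in X_+\cup X_-$. On the resulting finite-dimensional space, $\mathcal M$ is convex and coercive. It therefore has a minimizer $g_0=h_0+b_0$.

The subdifferential of a maximum of finitely many finite convex functions is the convex hull of the subdifferentials of the active functions. So $0\in\partial\mathcal M(g_0)$ yields a distribution $P_1$ on the maximizers of $a(g_0)$ in $X_+$, and a distribution $P_{-1}$ on the maximizers of $\varphi(g_0)$ in $X_-$, such that $g_0$ minimizes $\mathcal E(h+b)+\lambda\|h\|^2$. The minimum value is $\mathcal M(g_0)$. This is our problem, and it has gap $\gamma$.

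Comparison with the constant function $z^*$ gives

$$\mathcal M(g_0)\le\rho\,\varphi(z^*)\le C\rho. \tag{9}$$

Put $u_0=g_0-z^*$. All terms of $\mathcal M$ are nonnegative, so (3) and (9) imply

$$e:=\max_{X_+}|u_0|\le C\rho^{1/q},\qquad \lambda\|h_0\|^2\le C\rho. \tag{10}$$

**A sufficient condition for collapse.** Suppose that

$$\max_{X_-}u_0\ge-z^*/2. \tag{11}$$

The function $\varphi$ is nondecreasing, and it is strictly increasing on $[0,\infty)$ because it is convex with $\varphi(-\infty)=0<\varphi(0)$. Hence $P_{-1}$ is supported on the maximizers of $g_0$ in $X_-$. For small $\rho$, it follows that $g_0\ge z^*/2$ on both supports.

Any other solution is $g=h_0+b$ and has $\pi\mathbb E_1[a(g)]\le C\rho$. So $|g-z^*|\le C\rho^{1/q}$ at some point of $X_+$, and (10) gives $|b-b_0|\le C\rho^{1/q}$. Thus, for small $\rho$, (11) implies that every solution collapses.

**The three inequalities.** Let $c_1\in(0,1)$ be a constant. Suppose first that $\|h_0\|\le c_1\rho^{-\kappa}$. For small $\rho$, we have $S=\|h_0\|+e\le2c_1\rho^{-\kappa}$. Since $\kappa+1/q=1/(q\omega)\le2/\omega$, we also have $S/M\le2\rho^{1/q}$. Lemma 6(i) gives

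$$\max_{X_-}u_0\ge-C\rho^{(1-\omega)/q}\,(c_1\rho^{-\kappa})^\omega=-Cc_1^\omega .$$

Suppose instead that $\operatorname{rank}K\le D:=c_1\rho^{-2/(q\omega)}$. Then $1\le D\le M$ for small $\rho$, and Lemma 6(ii) gives

$$\max_{X_-}u_0\ge-CD^{\omega/2}\rho^{1/q}=-Cc_1^{\omega/2}.$$

In both cases, (11) holds once $c_1$ is small enough. So if some solution does not collapse, the bounds on the norm and the rank hold. The bound on $\lambda$ then follows from (10). ∎

## A.4 Proof of Theorem 2

For the hinge loss, define the convex, positively homogeneous functional

$$H(u)=\frac\pi2\,\mathbb E_1|u|+\frac\rho2\,\mathbb E_{-1}[u].$$

Direct calculation gives $J(1+u)-J(1)\ge H(u)$, with equality if $u\ge-2$ on both supports.

Consider the problem of Section A.3 for a value $\lambda_0$ at which (11) holds. Then $u_0\ge-1/2$ on both supports, so equality holds in a neighborhood of $u_0$. Consequently $u_0$ is a local, and hence global, minimizer of $H(u)+\lambda_0\|h\|^2$.

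(a) Take $\lambda_0=C\rho^{2/\omega-1}$ with $C$ large. By (10), $\|h_0\|\le c_1\rho^{-\kappa}$, so (11) holds. Let $\lambda\ge\lambda_0$. By homogeneity, $u=(\lambda_0/\lambda)u_0$ minimizes $H(u)+\lambda\|h\|^2$. Since $u\ge-1/2$ on both supports, $1+u$ solves (4). It is at least $1/2$ on both supports and within $C\rho$ of 1 on $X_+$. As in Section A.3, every other solution differs from it by a constant of size at most $C\rho$. So all solutions collapse.

(b) Take $\lambda_0=1$ and $D=c\rho^{-2/\omega}$. The rank assumption gives (11). The distribution $P_1$ is supported where $|u_0|=e$, and $P_{-1}$ is supported where $u_0$ attains its maximum over $X_-$. For small $c$, Lemma 6(ii) gives

$$H(u_0)\ge\tfrac12\big(\pi-C\rho D^{\omega/2}\big)e\ge0 .$$

Thus $H(u)+\|h\|^2\ge0$ for all $u$. Replacing $u$ by $tu$ and letting $t\downarrow0$ shows that $H\ge0$. Hence $J(g)\ge J(1)$ throughout the model, and every solution has $h=0$ for every $\lambda>0$. Since $\pi>\rho$, we have $H(u)>0$ for every nonzero constant $u$. Therefore $b=1$. ∎

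## A.5 Proof of Theorem 3

We first construct a function that nearly attains equality in (5).

**Lemma 7.** *Let $0<\eta\le\exp(-2)$, let $v$ be a unit vector, and let $0\le\theta\le1-\gamma$. There is $f\in\mathcal H_{K^\circ}$ with*

$$\|f\|\le\frac{12}{\omega}\,\eta^{-(1-\omega)/\omega}\log(1/\eta)$$

*such that $|f|\le6\eta$ where $v\cdot x\ge-\theta$, $f\ge0$ elsewhere, and $f\ge1$ where $v\cdot x\le-\theta-\gamma$.*

*Proof.* Put $L=\log(1/\eta)/\omega\ge2$ and $r=1-1/L$. Define

$$E(\zeta)=\cosh\big(L\,\Theta(\sqrt{-\zeta})\big),\qquad \sigma(z)=\frac{rz+r\theta}{1+r^2\theta z},\qquad F(z)=6\eta\,E(\sigma(z)).$$

Since $\cosh(L\Theta(\cdot))$ is even, $E$ is analytic on the whole unit disc and has real Taylor coefficients. By the properties of $\Theta$, we have $|E|\le\exp(L)$ on the disc and $|E|\le1$ on $[0,1)$. Also, $E(-s)$ is positive and increasing for $s\in[0,1)$.

The map $\sigma$ sends $\{|z|<1/r\}$ into the unit disc. It is increasing on $[-1,1]$, vanishes at $-\theta$, and satisfies

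$$-\sigma(-\theta-\gamma)=\frac{r\gamma}{1-r^2\theta(\theta+\gamma)}\ge r\gamma. \tag{12}$$

Thus $|F|\le6\eta$ on $[-\theta,1]$ and $F>0$ on $[-1,-\theta]$. Concavity of $\Theta$ on $[0,1]$ gives $\Theta(\sqrt{r\gamma})\ge r\omega$. So, for $t\in[-1,-\theta-\gamma]$,

$$F(t)\ge3\eta\exp(Lr\omega)=3\exp(-\omega)\ge1 .$$

Let $f(x)=F(v\cdot x)$ and write $F(z)=\sum_j\alpha_jz^j$. Parseval's identity on circles of radius less than $1/r$ gives $\sum_j\alpha_j^2r^{-2j}\le(6\eta\exp L)^2$. The kernel $K^\circ$ has the feature map

$$\Phi^\circ(x)=\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{(j+1)(j+2)}},$$

so $\|f\|^2\le\sum_j(j+1)(j+2)\alpha_j^2$. Finally, $(j+2)r^j\le(j+2)\exp(-j/L)\le2L$. Hence $\|f\|\le12L\eta\exp(L)$, which is the stated bound. ∎

**Reduction to finite rank.** We use the Johnson–Lindenstrauss lemma [13] in the following form. For $N\ge2$ vectors in a Hilbert space and $0<\delta<1$, there is a linear map $A$ into $\mathbb R^D$, with $D=O(\delta^{-2}\log N)$, such that

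$$|\langle AW,AW'\rangle-\langle W,W'\rangle|\le\delta\|W\|\|W'\|$$

for all pairs $W,W'$ of these vectors.

Let $\eta$ be small and $\tau=1/\log(1/\eta)$. Take $\tau$-nets of the unit ball and of the unit sphere, each of size at most $(3/\tau)^d$. Let $\bar x$ and $\bar v$ denote nearest net points, with ties broken in a fixed order. Let $\bar\theta$ be the multiple of $\tau$ in $[\theta+2\tau,\theta+3\tau)$. Since $|\bar v\cdot\bar x-v\cdot x|\le2\tau$, condition (2) implies

$$\bar v\cdot\bar x\ge-\bar\theta\ \text{ on the positive class},\qquad \bar v\cdot\bar x\le-\bar\theta-(\gamma-5\tau)\ \text{ on the negative class}.$$

For each possible pair $(\bar v,\bar\theta)$, apply Lemma 7 with gap $\gamma-5\tau$, and write the resulting function as $\langle W,\Phi^\circ\rangle$. The change of gap changes $1/\omega$ by $O(\tau)$, so

$$\|W\|\le B_0:=C\eta^{-(1-\omega)/\omega}\log(1/\eta).$$

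Apply the Johnson–Lindenstrauss lemma with $\delta=\eta/B_0$ to all these vectors $W$ and all $\Phi^\circ(\bar x)$. Then

$$K(x,x')=\tfrac12\langle A\Phi^\circ(\bar x),A\Phi^\circ(\bar x')\rangle$$

is a normalized kernel of rank at most $d\,\eta^{-2/\omega}\log^C(1/\eta)$. The function $f(x)=2\langle AW,A\Phi^\circ(\bar x)\rangle$ has norm at most $4B_0$ in $\mathcal H_K$. It satisfies $|f|\le14\eta$ on the positive class and $f\ge2(1-\eta)\ge1$ on the negative class.

**Completion of the proof.** For either kernel, take

$$\eta=\frac{\varepsilon^{1/q}}{\log(1/\varepsilon)},\qquad g_\varepsilon=z^*-\big(z^*+\log(1/\varepsilon)\big)f. \tag{13}$$

The kernel part of $g_\varepsilon$ has norm at most $B_\varepsilon$, and the rank bound takes the stated form. On the positive class, $|g_\varepsilon-z^*|\le C\varepsilon^{1/q}$, so $a(g_\varepsilon)\le C\varepsilon$. On the negative class, $g_\varepsilon\le\log\varepsilon$, so $\varphi(g_\varepsilon)\le C\varepsilon$. Hence $\mathcal E(g_\varepsilon)\le C\varepsilon$.

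For $\lambda=\varepsilon/B_\varepsilon^2$, every solution therefore has $\mathcal E(g)+\lambda\|h\|^2\le C\varepsilon$. This gives the norm bound and, by (3), the error bound. ∎

**Remark.** If negative $\theta$ is allowed in (2), the lower bounds hold a fortiori. The denominator in (12) is then at most $1+\gamma^2/4$. So the upper bounds hold, by the same proof, with $\omega$ evaluated at $\gamma/(1+\gamma^2/4)$.

## A.6 Proof of Theorem 4

(a) Apply Lemma 6 with $M=B^{2/(1-\omega)}$. Let $g=h+b$ with $\|h\|\le B$, and put $e=\max_{X_+}|g-z^*|$. Let $c_1$ be a small constant.

If $e\le c_1B^{-\omega/(1-\omega)}$, then Lemma 6(i) gives $\max_{X_-}g\ge z^*-Cc_1^{1-\omega}>0$ for large $B$. Otherwise, (3) gives $\max_{X_+}a(g)\ge cB^{-1/\kappa}$. In both cases,

$$\max_{P_1,P_{-1}}\mathcal E(g)\ge cB^{-1/\kappa},$$

where the maximum is over distributions on $X_+$ and $X_-$. The risk is continuous and convex in $g$, and affine in $(P_1,P_{-1})$, which ranges over a compact convex set. By the minimax theorem, one pair $(P_1,P_{-1})$ satisfies the bound for all such $g$.

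(b) Define $\rho$ by $\lambda=C_1\rho^{1+2\kappa}$, with $C_1$ to be chosen. Take $v$ and $X_\pm$ as in Section A.3. We place negative mass $1-\pi-\rho$ at $-v$ and negative mass $\rho$ on $X_-$. Accordingly, add the term $(1-\pi-\rho)\varphi(g(-v))$ to $\mathcal M$. The subdifferential argument of Section A.3 gives a problem with prior $\pi$ and gap $\gamma$ that is solved by a minimizer $g_0$ of $\mathcal M$.

To replace (9), use the function (13) for $K^\circ$, with $\varepsilon=\rho$, $\theta=\tau$, and the larger gap $\gamma_1=(1+\gamma)/2\le1-\tau$. It has $a(g)\le C\rho$ on $X_+$ and $\varphi(g(-v))\le C\rho$. By Lemma 7, it is at most $z^*+1$ everywhere, so the term for $X_-$ is also at most $C\rho$.

Its kernel part has norm at most $\sqrt2\,\rho^{-\kappa_1}\log^C(1/\rho)$ in $\mathcal H_K$, where $\kappa_1<\kappa$ is the exponent for $\gamma_1$. The regularization term is therefore at most $\rho$ when $\lambda$ is small.

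Thus $\mathcal M(g_0)\le C\rho$ with $C$ independent of $C_1$, and (10) holds. In particular, $\|h_0\|^2\le(C/C_1)\rho^{-2\kappa}$. For large $C_1$, the rest of Section A.3 gives (11) and shows that every solution misclassifies the mass $\rho$ placed on $X_-$. Hence $R(g)\ge\rho=c\lambda^{1/(1+2\kappa)}$. ∎

## A.7 Proof of Corollary 5

Write $B=B_\varepsilon$. Since $|h|\le B$ pointwise, the empirical objective is strictly increasing in $b$ for $b>B+1$ and strictly decreasing for $b<-B-1$. So its minimizers have $|b|\le B+1$.

For a 1-Lipschitz loss and at least $m$ independent samples, the expected supremum of the absolute difference between empirical and true mean loss over $\{\|h\|\le B,\ |b|\le B+1\}$ is at most $C(B+1)/\sqrt m$ [14]. Apply this to the positive and unlabeled samples separately, and compare $\widehat g$ with $g_\varepsilon$. By (3),

$$\mathbb E[R(\widehat g)]\le C\,\mathbb E[\mathcal E(\widehat g)]\le C\big(\varepsilon+B_\varepsilon/\sqrt m\big).$$

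For $q=1$ and $\varepsilon=m^{-\omega/2}$, we have $\varepsilon^{-\kappa}/\sqrt m=m^{-\omega/2}$, which proves the claim. ∎
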